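\documentclass[conference]{IEEEtran}

\usepackage{amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\trel}{t_{\rm rel}}
\newcommand{\tmix}{t_{\rm mix}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Worst-Case Starvation and Mixing Times\\of Fair Fixed-Rate CSMA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the idealized model of a CSMA network with $n$ nodes and fixed, node-dependent activation rates. The rates can always be tuned to give every node a fraction $1-\eps$ of the largest feasible common throughput. We ask how long nodes must then starve, under the best such tuning, for $\eps\leq 1/2$. Known lower bounds, such as those for complete partite graphs, are of the form $(1/\eps)^{O(n)}$. The general upper bound is exponential in $n/\eps$.

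We close this gap. For $n$ at least a constant multiple of $\log(1/\eps)$, the worst-case starvation and mixing times are $(1/\eps)^{\Theta(n)}$ on bipartite graphs and $e^{\Theta(n/\eps)}$ in general. The latter order is attained by planar tripartite graphs. On a fixed graph the optimal starvation time grows as $\eps^{-\kappa}$ when $\eps\downarrow0$. Among perfect graphs with chromatic number $K\geq 2$, the largest exponent is exactly $n-K$, and a complete partite graph attains it. Among all graphs, the largest exponent is $n^{\Theta(n)}$.
\end{abstract}

\section{Introduction and motivation}
\label{sec1}

We study a wireless network whose nodes are the vertices of an interference graph $G=(V,E)$. An inactive node~$v$ without active neighbors starts to transmit at rate~$\nu_v$, and transmissions last an exponential time with unit mean. The set $X_t$ of active nodes is a reversible Markov process on the family $\Omega$ of independent sets of~$G$, with stationary distribution
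\begin{equation}
\label{pi}
\pi(x)=\frac1Z\prod_{v\in x}\nu_v,\qquad x\in\Omega .
\end{equation}

Zocca, Borst and van Leeuwaarden~\cite{ZBL12} distinguish two kinds of unfairness in this model. Long-term throughputs may be unequal, and even when they are equal, a node may be locked out for long periods. For complete partite graphs with a common rate~$\nu$, they show that transition and mixing times grow as powers of~$\nu$ determined by the component sizes. They close by suggesting node-dependent rates as a way to balance throughputs. Such rates can remove the first kind of unfairness on every graph~\cite{JW10,VLDJ10}. We ask how much of the second kind must remain.

Call the rates \emph{$\eps$-fair} if every node receives at least a fraction $1-\eps$ of the largest throughput that a central scheduler could give to all nodes simultaneously. The \emph{starvation time} is the mean stationary time until a node is next active, maximized over the nodes. Let $S(G,\eps)$ and $M(G,\eps)$ be the infima of the starvation time and of the mixing time over all $\eps$-fair rates. Throughout, $0<\eps\leq1/2$ and $G$ has at least one edge.

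The known bounds on these quantities are far apart. On a complete partite graph whose largest component has $L$ nodes, Bouman, Borst and van Leeuwaarden~\cite{BBL13} obtain lower bounds of order $\eps^{1-L}$ for delay and mixing. These graphs serve as the model worst case in~\cite{ZBL14}. Grids and other bipartite graphs are analyzed in~\cite{ZBLN13,NZB15,HNT17}. We know of no earlier lower bound exceeding $(1/\eps)^{O(n)}$, where $n=|V|$.

In the other direction, the entropy argument of Jiang, Shah, Shin and Walrand~\cite{JSSW09} leads to upper bounds exponential in $n/\eps$. Jiang and Walrand~\cite[Thm.~4]{JW11} show, for a model with collisions, that parameters polynomial in $1/\eps$ suffice once $\eps$ is small, and they note that this extends to the present model. Both the degree of the polynomial and the meaning of ``small'' depend on the graph. They also raise the problem of quantifying the trade-off between efficiency and short-term fairness.

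We show that the exponential bound describes the true worst case. Our main results are the following.

(i) For $n\geq C\log(1/\eps)$, with $C$ an absolute constant, the largest values of $S$ and $M$ over graphs with at most $n$ nodes are $e^{\Theta(n/\eps)}$. A planar tripartite (that is, $3$-colorable) graph, depending on $n$ and~$\eps$, attains this order. Over bipartite graphs the largest values are only $(1/\eps)^{\Theta(n)}$.

(ii) Every graph satisfies $S\leq 2n^2|\Omega|^{1/\eps}$. For each fixed~$\eps$ there is a sequence of graphs with $S\geq|\Omega|^{1/\eps-1-o(1)}$.

(iii) On a fixed graph, $S(G,\eps)=\Theta(\eps^{-\kappa(G)})$ as $\eps\downarrow0$. Over perfect graphs with $n$ nodes and chromatic number~$K$, the maximum of $\kappa$ is $n-K$, attained by a complete partite graph. In this sense the graphs of~\cite{ZBL12} are exactly the worst case among perfect graphs.

(iv) Beyond perfect graphs, $\kappa$ can be $2^{\Omega(n)}$ for planar tripartite graphs of maximum degree four, and $2^{\Omega(\sqrt n)}$ for unit disk graphs. Its maximum over all graphs with at most $n$ nodes is $n^{\Theta(n)}$.

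The size of the rates in~\eqref{pi} is also studied in the theory of maximum-entropy distributions. Upper bounds are given in~\cite{SV14,SV19}. Straszak and Vishnoi~\cite{SV19} use the matrices of Alon and V\~u~\cite{AV97} to construct integer polytopes that require very large parameters. Franks and Reichenbach~\cite{FR21} prove an exponential lower bound for the scaling of three-dimensional arrays. Our setting poses two further difficulties. The support must consist of all independent sets of a graph, with equal target marginals. Moreover, large rates need not slow the process down: on a complete graph with a common rate~$\nu$, the starvation time stays bounded as $\nu\to\infty$. We have to exhibit a trap for every fair choice of rates.

Section~\ref{sec2} contains definitions and general bounds. Section~\ref{sec3} treats bipartite and perfect graphs, Section~\ref{sec4} tripartite graphs, and Section~\ref{sec5} arbitrary graphs. Section~\ref{sec6} discusses what remains open.

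\section{Model description and preliminary results}
\label{sec2}

We identify sets of nodes with their incidence vectors, and write $a(x)=\sum_{v\in x}a_v$ for $a\in\mathbb R^V$. The \emph{weight} of node $v$ is $w_v=\log\nu_v$, so that $\pi(x)=e^{w(x)}/Z$. In stationarity, the transition $x\to x-v$ and its reverse each occur with frequency~$\pi(x)$.

The throughput of $v$ is $\theta_v=\pi(\{x:v\in x\})$. The largest common throughput is
\[
\theta^*=\max\{t:\ t\mathbf 1\in\conv\Omega\}.
\]
We have $\theta^*\geq1/K$ if $G$ is $K$-colorable, and $\theta^*\leq 1/K$ if $G$ has a clique of size~$K$. A vector $\nu\in(0,\infty)^V$ is $\eps$-fair if $\theta_v\geq(1-\eps)\theta^*$ for all~$v$. In that case $\nu_v\geq\theta_v\geq1/(2n)$.

Let $\tau_v=\inf\{t\geq0:v\in X_t\}$ and $W=\max_v\E_\pi\tau_v$. Let $\tmix$ be the worst-start mixing time at total variation distance~$1/4$. Then
\[
S(G,\eps)=\inf W,\qquad M(G,\eps)=\inf\tmix,
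\]
with both infima taken over $\eps$-fair rates.

A node has to wait for any active neighbor to finish, so $S\geq1/(2n)$. Since $\theta_v$ and $\E_\pi\tau_v$ are rational functions of~$\nu$, the function $S(G,\cdot)$ is semialgebraic and has a Puiseux expansion at zero~\cite{BCR98}. Hence $S(G,\eps)=\Theta(\eps^{-\kappa(G)})$ as $\eps\downarrow0$ for a rational number $\kappa(G)\geq0$, the \emph{starvation exponent} of~$G$.

\begin{rem}
Suppose that packets arrive at each node as a Poisson process of rate $(1-\eps)\theta^*$, and that empty nodes send dummy packets, as in the fixed-rate model of~\cite{BBL13}. Stability requires $\eps$-fair rates. An arriving packet sees the stationary activity state and waits at least until its node is active. So $S(G,\eps)$ is a lower bound on the mean packet delay at the worst node, for every stabilizing choice of fixed rates.
\end{rem}

\subsection{General upper bounds}

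We use two standard facts. First, let $D\subseteq\Omega$ be nonempty. Every point in the relative interior of $\conv D$ is the mean of $\pi(\cdot\,|\,D)$ for some choice of rates~\cite[Thm.~3.3]{WJ08}. Second, the relaxation time $\trel$, the inverse of the spectral gap, satisfies
\begin{gather*}
\E_\pi\tau_v\leq\trel/\theta_v,\\
\trel\log2\leq\tmix\leq\trel\log(4/\min\nolimits_x\pi(x));
\end{gather*}
see~\cite[Ch.~3]{AF02} and~\cite[Ch.~20]{LPW09}. For $\eps$-fair rates it follows that
\begin{equation}
\label{compare}
W\leq2n\,\trel,\quad \frac W{3n}\leq\tmix\leq\trel\log\big(4(2n)^nZ\big).
\end{equation}
In particular $M\geq S/(3n)$.

\begin{lem}
\label{paths}
Order the nodes, and let $A_y$ be the set of states having $y$ as an initial segment. Then
\[
\trel\leq n\max_{y\neq\emptyset}\frac{\pi(A_y)}{\pi(y)}\leq nZ .
\]
\end{lem}
\begin{IEEEproof}
We use the canonical path method~\cite{LPW09}. Let $y^-$ be $y$ without its last node. For any function $f$, the Cauchy--Schwarz inequality gives
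\begin{align*}
\operatorname{Var}_\pi f&\leq\sum_x\pi(x)\big(f(x)-f(\emptyset)\big)^2\\
&\leq n\sum_{y\neq\emptyset}\pi(A_y)\big(f(y)-f(y^-)\big)^2 .
\end{align*}
The Dirichlet form is at least $\sum_{y\neq\emptyset}\pi(y)(f(y)-f(y^-))^2$, which proves the first inequality. The second follows from $\sum_{x\supseteq y}\pi(x)\leq\pi(y)Z$.
\end{IEEEproof}

The next bound is the entropy argument of~\cite{JSSW09,SV14} in our normalization. We write $\Ent(\pi)$ for the Shannon entropy.

\begin{prop}
\label{upper}
Every graph satisfies $S(G,\eps)\leq2n^2|\Omega|^{1/\eps}$. Both $S(G,\eps)$ and $M(G,\eps)$ are at most $e^{Cn/\eps}$ for an absolute constant~$C$.
\end{prop}
\begin{IEEEproof}
The polytope $\conv\Omega$ contains $[0,\theta^*]^V$, so there are rates with $\theta_v=(1-\eps)\theta^*$ for all~$v$. Averaging $-\log\pi(x)=\log Z-w(x)$ under $\pi$ gives
\begin{equation}
\label{entropy}
\log Z=\Ent(\pi)+(1-\eps)\,\theta^*w(V).
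\end{equation}
Since $\theta^*\mathbf 1\in\conv\Omega$, we have $\theta^*w(V)\leq\max_xw(x)\leq\log Z$. Thus $\eps\log Z\leq\Ent(\pi)\leq\log|\Omega|$. Now apply Lemma~\ref{paths} and~\eqref{compare}, with $|\Omega|\leq 2^n$.
\end{IEEEproof}

\subsection{Bottlenecks}

Let $A$ be a set of states and $F$ a set of transitions, with total stationary frequency~$Q(F)$. Suppose that every path from $A$ to a state containing $v$ uses a transition in~$F$. The expected number of such transitions in $[0,t]$ is $tQ(F)$, so $\PP_\pi(\tau_v>t)\geq\pi(A)-tQ(F)$. Integration gives
\begin{equation}
\label{flow}
W\geq\frac{\pi(A)^2}{2Q(F)} .
\end{equation}
This is a variant of the bottleneck bounds in~\cite{ZBL12,BBL13}. We derive two consequences.

Call a non-isolated node $v$ \emph{$\Delta$-separated} if $w_v\geq\Delta$ and $|w_v-w_u|\geq\Delta$ for every neighbor~$u$. The neighbors may be heavier or lighter than~$v$. One such node is enough to cause starvation, whatever the rest of the network looks like.

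\begin{lem}
\label{separated}
If the rates are $\eps$-fair and some node is $\Delta$-separated with $\Delta\geq4n$, then $W\geq e^{\Delta-4n}$.
\end{lem}
\begin{IEEEproof}
Let $v$ be the separated node. Call a state $x$ \emph{rare} if $\pi(x)\leq e^{-\Delta}$, and \emph{common} otherwise. Let $A$ be the set of common states not containing~$v$. Let $F$ be the set of transitions whose larger state, with respect to inclusion, is rare. Since $v$ has a neighbor with throughput at least $1/(2n)$,
\[
\pi(A)\geq\frac1{2n}-2^ne^{-\Delta}\geq\frac1{4n},\qquad Q(F)\leq2n2^ne^{-\Delta}.
\]

Suppose that a path starts in $A$, avoids $F$, and activates $v$ for the first time by the transition $y-v\to y$. Then $y$ is common. The state $y-v$ is rare because $w_v\geq\Delta$, so it is not the initial state. As the path avoids~$F$, it entered $y-v$ by a deactivation from a common state $z=y-v+u$, with $u\neq v$.

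Both $y$ and $z$ are common, so $|w_v-w_u|<\Delta$. Therefore $u$ is not a neighbor of~$v$, and $z+v\in\Omega$. But then $\pi(z+v)=\pi(z)e^{w_v}>1$, which is impossible.

Hence~\eqref{flow} applies and gives $W\geq e^\Delta/(64n^32^n)\geq e^{\Delta-4n}$.
\end{IEEEproof}

For a graph $H$ and $L\geq2$, let $H^{[L]}$ consist of $L$ disjoint copies of $H$ and a hub adjacent to all their nodes. This is a star in which each leaf has been replaced by~$H$. The next lemma is the analogue of the escape time $\nu^{L-1}/L$ of~\cite{ZBL12}, with the normalizing constant of $H$ in place of~$\nu$.

\begin{lem}
\label{hub}
Let $H$ be $K$-colorable. Let $Z_*$ be the infimum of $Z$ over the rates on $H$ that give each node throughput at least $(1-\eps)/(K+\eps)$. If $H^{[L]}$ has $n$ nodes, then
\[
S(H^{[L]},\eps)\geq \frac{Z_*^{L-1}}{8Ln^2}.
\]
\end{lem}
\begin{IEEEproof}
Fair rates on $H^{[L]}$ give every node, including the hub, throughput at least $(1-\eps)/(K+1)$. Given that the hub is inactive, the copies are independent, each with a distribution of the form~\eqref{pi} and throughputs at least $(1-\eps)/(K+\eps)$. Their normalizing constants $Z_1,\dots,Z_L$ are thus at least~$Z_*$.

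Apply~\eqref{flow} to the hub. Take for $A$ the nonempty states without the hub, and for $F$ the transitions from $A$ to~$\emptyset$. Then $\pi(A)\geq1/(2n)$ and $Q(F)\leq\sum_lZ_l/\prod_lZ_l\leq LZ_*^{1-L}$.
\end{IEEEproof}

\section{Bipartite and perfect interference graphs}
\label{sec3}

In this section we identify two classes in which complete partite graphs do represent the worst case. The lower bound is essentially that of~\cite[Sec.~6]{BBL13}.

\begin{lem}
\label{partite}
If $G$ is complete $K$-partite, $K\geq2$, and has a component of size~$L$, then
\[
S(G,\eps)\geq\frac1{8K^2L}\Big(\frac{1+(K-1)\eps}{K\eps}\Big)^{L-1}.
\]
\end{lem}
\begin{IEEEproof}
Let $p$ be the probability that no node outside the component is active. Fairness gives $p\leq(1+(K-1)\eps)/K$. For $u$ in the component, $p\nu_u/(1+\nu_u)=\theta_u\geq(1-\eps)/K$. Hence $1/(1+\nu_u)\leq r$, where $r=K\eps/(1+(K-1)\eps)$.

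Let $A$ be the set of nonempty subsets of the component, and $F$ the set of transitions from $A$ to~$\emptyset$. Then $\pi(A)\geq1/(2K)$ and $Q(F)\leq\sum_u\nu_u/\prod_u(1+\nu_u)\leq Lr^{L-1}$. Apply~\eqref{flow} to a node in another component.
\end{IEEEproof}

\subsection{Bipartite graphs}

\begin{thm}
\label{bipartite}
Every bipartite graph satisfies
\[
S(G,\eps)\leq2n^2(e/\eps)^n,
\]
and $M(G,\eps)\leq\eps^{-Cn}$ for an absolute constant~$C$. The star with $n$ nodes satisfies $S\geq\eps^{-(n-2)/2}/(32n)$.
\end{thm}
\begin{IEEEproof}
The last claim follows from Lemma~\ref{partite} and $1+\eps\geq2\sqrt\eps$. For the others it suffices to find $\eps$-fair rates with $Z\leq(e/\eps)^n$. We can treat connected components separately and give isolated nodes rate one, so assume that $G$ is connected.

Choose rates with $\theta_v=\theta=(1-\eps)/2$ for all~$v$, and root a spanning tree. If the parent of a node is active, the node is inactive. Otherwise it is inactive with conditional probability $\eps/(1-\theta)$. A Bernoulli variable with parameter $p$ has entropy at most $p\log(e/p)$, so the chain rule gives
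\[
\Ent(\pi)\leq\log2+(n-1)\,\eps\log(e/\eps).
\]
The two color classes contribute at least $2e^{w(V)/2}$ to~$Z$. Thus $w(V)/2\leq\log(Z/2)$, and~\eqref{entropy} yields $Z\leq2(e/\eps)^{n-1}$.
\end{IEEEproof}

\subsection{Perfect graphs}

\begin{thm}
\label{perfect}
If $G$ is perfect, with $n$ nodes and chromatic number $K\geq2$, then $\kappa(G)\leq n-K$. Equality holds for the complete $K$-partite graph with component sizes $n-K+1,1,\dots,1$.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{partite} we only need the upper bound. For a perfect graph, $\theta^*=1/K$, and $\conv\Omega$ is defined by nonnegativity and the clique inequalities~\cite{Ch75}. At $\mathbf 1/K$, exactly the inequalities of the $K$-cliques are tight. So $\mathbf 1/K$ lies in the relative interior of $\conv D$, where $D$ is the set of states meeting every $K$-clique. Fix rates $\nu^0$ for which $\pi(\cdot\,|\,D)$ has mean $\mathbf 1/K$.

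Let $\Gamma_1,\dots,\Gamma_r$ be $K$-cliques forming a basis of the linear span of all $K$-cliques, and let $V_1,\dots,V_K$ be the classes of a proper coloring. Each $K$-clique is orthogonal to the vectors $V_1-V_k$, so $r\leq n-K+1$. (This is the clique rank bound of~\cite{FS90}.) If a state $x$ meets every $\Gamma_j$, then $x-V_1$ is orthogonal to all $K$-cliques, and so $x\in D$.

Let $a_v$ be the number of cliques $\Gamma_j$ containing~$v$. Then $a(x)=r$ on $D$ and $a(x)\leq r-1$ elsewhere. Take $\nu_v=\nu^0_vt^{a_v}$ with $t$ large. This leaves $\pi(\cdot\,|\,D)$ unchanged, while $Z=\Theta(t^r)$ and $\pi(D)=1-O(1/t)$. Hence these rates are $\eps$-fair for some $t=\Theta(1/\eps)$.

Apply Lemma~\ref{paths}, listing the nodes with $a_v\geq1$ first. If $a(y)\geq1$, then $1/\pi(y)=O(t^{r-1})$. If $y\neq\emptyset$ and $a(y)=0$, then $a$ vanishes on all states of $A_y$, so $\pi(A_y)/\pi(y)=O(1)$. Thus $\trel=O(t^{r-1})$, and $\kappa(G)\leq r-1\leq n-K$.
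\end{IEEEproof}

\section{Tripartite interference graphs}
\label{sec4}

\subsection{Main results}

With three color classes, the upper bound of Proposition~\ref{upper} is attained up to the constant in the exponent.

\begin{thm}
\label{main}
There are absolute constants $c,C>0$ with the following property. For all $0<\eps\leq1/2$ and $n\geq C\log(1/\eps)$, there is a planar $3$-colorable graph $G$ with at most $n$ nodes such that
\[
S(G,\eps)\geq e^{cn/\eps}\quad\text{and}\quad M(G,\eps)\geq e^{cn/\eps}.
\]
\end{thm}

For a CSMA network at load $\rho=1-\eps$, this means that every stabilizing choice of fixed rates can leave some node with a mean delay exponential in $n/(1-\rho)$. The same construction gives sparse networks with very large exponents.

\begin{thm}
\label{sparse}
For each $m\geq6$ there are $3$-colorable graphs $G_m$ and $G_m'$ with starvation exponent at least $2^{m-4}$, where

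{\rm (i)} $G_m$ is planar, has maximum degree four, and has $3m+3$ nodes;

{\rm (ii)} $G_m'$ is a unit disk graph with at most $3m^2$ nodes.
\end{thm}

The idea is to arrange the nodes in rows. Fairness forces the process to spend most of its time in the three color classes, as long as there are at most about $\log_2(1/\eps)$ rows. On the other hand, silencing one node makes room for two nodes in the next row. The color classes can only dominate if the weights, which are the logarithms of the rates, roughly double from each row to the one above it. Near the top they then differ by about $1/\eps$ times the weight at the bottom, and Lemma~\ref{separated} applies. Widening the last row supplies the factor~$n$.

\subsection{Two layered networks}

The graph $G_m$ has nodes $(k,j)$, with row index $0\leq k\leq m$ and $j$ an integer modulo~3. Row~0 is a triangle, and $(k,j)$ is adjacent to $(k+1,j\pm1)$. There are no other edges. This is the cone, or generalized Mycielski graph, over a triangle with its apex removed. Geometric sums also appear in Tardif's formula for the fractional chromatic number of cones~\cite{Ta01}.

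To see that $G_m$ is planar, place $(k,j)$ on the circle of radius $k+1$ at angle $120j+180k$ degrees. The edges between consecutive rows can be drawn as a zigzag hexagon in the annulus between them.

The graph $G_m'$ is a piece of the square grid next to a line network. For $1\leq k\leq m$, row $k$ consists of the nodes $(k,j)$ with $j\in\mathbb Z$, $|j|\leq2m-k$ and $j\equiv k\pmod 2$, located at $(j,-k)/\sqrt2$. Row~0 consists of nodes $\ell_i$, $|i|\leq4m$, located at
\[
\Big(\frac{i+1/2}{2\sqrt2},\ \frac9{10}-\frac1{\sqrt2}\Big).
\]
Two nodes interfere if their distance is at most one. This gives the edges from $(k,j)$ to $(k+1,j\pm1)$, from $\ell_i$ to $\ell_{i+1}$ and $\ell_{i+2}$, and from $(1,j)$ to $\ell_{2j-1}$ and $\ell_{2j}$. For the last group, note that $0.81+1/32<1<0.81+9/32$. The number of nodes is $8m+1+(3m^2+m)/2$, which is at most $3m^2$ for $m\geq6$.

Give $(k,j)$ the color $j$ and $\ell_i$ the color $2i+1$, modulo~3. In both graphs this is a proper coloring, with classes $V_0,V_1,V_2$, and $\theta^*=1/3$. Put $b=3$ for $G_m$ and $b=8m+1$ for~$G_m'$. The graphs share three properties:

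$\bullet$ row~0 is a sequence of $b$ nodes in which any three consecutive nodes form a triangle;

$\bullet$ every node in row $k\geq1$ has two neighbors in row $k-1$, one of each of the other two colors;

$\bullet$ every row $k\geq1$ is an independent set of at most $b$ nodes.

\subsection{Dominant states}

\begin{lem}
\label{rigid}
For $\eps$-fair rates on $G_m$ or $G_m'$, the states other than $V_0,V_1,V_2$ have total probability at most $\eta=2^{m+1}b^2\eps$. If $\eta\leq1/16$, then every such state $y$ satisfies
\begin{equation}
\label{gap}
w(V_i)-w(y)\geq\log\frac1{4\eta}>0,\qquad i=0,1,2.
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $B_i$ be the event that the active nodes of row~0 are exactly those of color~$i$, and let $B_*$ be the event that no $B_i$ occurs. By fairness, a triangle is idle with probability at most~$\eps$. If none of the $b-2$ triangles in row~0 is idle, the activity pattern of that row has period three and some $B_i$ occurs. Hence $\pi(B_*)\leq(b-2)\eps$. Also, $B_i$ excludes two nodes of a triangle, so $\pi(B_i)\leq1-2(1-\eps)/3$.

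For a node $v$ of color $i$, let $f(v)$ be the probability that $B_i$ occurs and $v$ is inactive. Then $f=0$ on row~0. Let $v$ lie in a later row, with neighbors $u,u'$ in the preceding row. When $v$ is active, $u$ and $u'$ are inactive. Splitting according to $B_0,B_1,B_2,B_*$ gives
\[
\frac{1-\eps}3\leq\theta_v\leq\pi(B_i)-f(v)+f(u)+f(u')+\pi(B_*).
\]
Thus $f(v)\leq f(u)+f(u')+b\eps$, and by induction $f\leq(2^k-1)b\eps$ on row~$k$.

Each $V_i$ is a maximal independent set. The probability of the states other than $V_0,V_1,V_2$ is therefore at most $\pi(B_*)+\sum_vf(v)\leq\eta$. If $\eta\leq1/16$, then $\pi(V_i)\geq(1-\eps)/3-\eta\geq1/4$, and~\eqref{gap} follows.
\end{IEEEproof}

\subsection{Growth of the weights}

The next lemma makes no symmetry assumption on the weights.

\begin{lem}
\label{double}
Let $m\geq4$ and $\sigma\geq0$. Consider weights on $G_m$ or $G_m'$ such that $w(V_i)\geq w(y)$ for all $i$ and all states $y\notin\{V_0,V_1,V_2\}$. If every node in row $m$ has weight at least~$\sigma$, then node $(2,0)$ is $2^{m-4}\sigma$-separated.
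\end{lem}
\begin{IEEEproof}
We only use nodes $(k,j)$ with $k\geq1$, $|j|\leq k$ and $j\equiv k\pmod2$, reading $j$ modulo~3 in~$G_m$. For $k\leq m$, all of them are present in both graphs.

Given such a node, start from its color class. Remove the nodes $(k,j),(k+2,j),\dots$ and add the nodes $(k+1,j\pm1),(k+3,j\pm1),\dots$, down to row~$m$. The added nodes lie in rows of equal parity, so they are mutually non-adjacent. All their neighbors of color $j$ have been removed. The result is therefore a state. It is not a color class, since it agrees with the original class on row~0 and omits $(k,j)$. Let $s(k,j)\geq0$ be the weight lost in this exchange.

Set $w=s=0$ in rows beyond~$m$. Then
\begin{align}
s(k,j)={}&w(k,j)-w(k+1,j-1)\nonumber\\
&-w(k+1,j+1)+s(k+2,j).\label{string}
\end{align}
Define $g=w-s$ and $d^\pm(k,j)=w(k,j)-w(k+1,j\pm1)$. For $k\leq m-1$, equation~\eqref{string} can be rewritten in the two forms
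\begin{align*}
d^\pm(k,j)={}&d^\pm(k+1,j\mp1)+g(k+2,j)+s(k,j),\\
g(k,j)={}&d^+(k+1,j-1)+d^-(k+1,j+1)\\
&+2g(k+2,j)+s(k+2,j).
\end{align*}
In row $m$ we have $g=0$ and $d^\pm\geq\sigma$. In rows $m-1$ and $m-2$ it follows that $d^\pm\geq\sigma$ and $g\geq2\sigma$. Since $s\geq0$, downward induction on $k$ now gives
\[
d^\pm(k,j)\geq2^{m-k-2}\sigma,\qquad g(k,j)\geq2^{m-k-1}\sigma
\]
for $1\leq k\leq m-1$.

The neighbors of $(2,0)$ are $(1,\pm1)$ and $(3,\pm1)$. The former are heavier than $(2,0)$ by $d^\mp(1,\pm1)\geq2^{m-3}\sigma$. The latter are lighter by $d^\pm(2,0)\geq2^{m-4}\sigma$. Finally, $w(2,0)\geq g(2,0)\geq2^{m-3}\sigma$.
\end{IEEEproof}

\subsection{Proofs of the main results}

\begin{IEEEproof}[Proof of Theorem~\ref{sparse}]
Fix $m$, let $\eps$ be small, and take any $\eps$-fair rates. Apply~\eqref{gap} with $y=V_i-v$ for $v\in V_i$. This shows that every weight is at least $\sigma=\log(1/(4\eta))=\log(1/\eps)-O(1)$. Lemmas~\ref{double} and~\ref{separated} give $\log W\geq2^{m-4}\log(1/\eps)-O(1)$, with a constant depending only on~$m$.
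\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
By taking $C$ large, we may assume that $n$ exceeds any given absolute constant and that $n\geq12\log_2(1/\eps)$. Since $M\geq S/(3n)$, it suffices to bound~$S$. For $\eps>2^{-21}$, the star has $S\geq e^{n/4}$ by Theorem~\ref{bipartite}, which is enough.

For $\eps\leq2^{-21}$, put
\[
m=\Big\lfloor\log_2\frac1{288\eps}\Big\rfloor,\qquad L=\lfloor n/3\rfloor-m .
\]
Then $m\geq4$, $L\geq n/4\geq8$, and $\eta=18\cdot2^m\eps\leq1/16$. Obtain $G$ from $G_m$ by replacing each node of row $m$ by $L$ mutually non-adjacent copies with the same two neighbors. The graph $G$ is planar and $3$-colorable, has $3m+3L\leq n$ nodes, and has $\theta^*=1/3$.

Take any $\eps$-fair rates on~$G$. Map a state of $G$ to a state of $G_m$ by declaring $(m,j)$ active when at least one of its copies is active. The image of $\pi$ has the form~\eqref{pi}. The rates in rows $0,\dots,m-1$ are unchanged, and $(m,j)$ has rate $\prod_u(1+\nu_u)-1$, where $u$ ranges over its copies. These rates are $\eps$-fair for~$G_m$.

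Each copy satisfies $\nu_u/(1+\nu_u)\geq\theta_u\geq1/4$. So the weights in row $m$ of $G_m$ are at least
\[
\log\big((4/3)^L-1\big)\geq L/4\geq n/16 .
\]
By Lemmas~\ref{rigid} and~\ref{double}, node $(2,0)$ is $\Delta$-separated in $G_m$ with
\[
\Delta=2^{m-8}n\geq2^{-18}n/\eps .
\]
This involves only rows 1, 2 and~3, so the node is also $\Delta$-separated in~$G$. As $4n\leq2^{-19}n/\eps$, Lemma~\ref{separated} yields $W\geq\exp(2^{-19}n/\eps)$.
\end{IEEEproof}

\section{Arbitrary interference graphs}
\label{sec5}

Without a limit on the number of colors, the lower bounds can be strengthened in two directions. Both constructions apply Lemma~\ref{hub} to a complete partite graph from which some edges have been deleted.

\subsection{Fixed load}

The constant $c$ in Theorem~\ref{main} is small. Measured against the size of the state space, however, Proposition~\ref{upper} is nearly exact at moderate loads as well.

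\begin{thm}
\label{load}
For every $0<\eps\leq1/2$ and $\delta>0$, there are arbitrarily large graphs for which both $S(G,\eps)$ and $M(G,\eps)$ are at least $|\Omega|^{1/\eps-1-\delta}$.
\end{thm}

At $90\%$ load, for example, every graph has $S\leq2n^2|\Omega|^{10}$, and some have $S\geq|\Omega|^{9-o(1)}$.

\begin{IEEEproof}
Let $\rho=1-\eps$. Fix a large integer $\alpha$, put $\beta=\lceil\rho\alpha\rceil-1$, and choose $t,\xi>0$ with $1/\alpha<t<t+2\xi<\rho/\beta$. We let an integer $q$ tend to infinity. Implied constants do not depend on $q$ or on the rates.

The nodes of $H$ form an array with $K=\beta q$ rows and $\alpha$ columns. The rows are divided into $\beta$ blocks of $q$ rows each. Two nodes are \emph{non-adjacent} exactly when they lie in the same row, or in the same column and different blocks. The rows give a $K$-coloring. The $q$ nodes in block $i$ and column $j$ form a clique, which we call cell $(i,j)$.

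Every nonempty state is either a \emph{row state}, consisting of at least two nodes of one row, or a \emph{column state}, contained in one column. Hence $|\Omega(H)|=O(q^\beta)$. Consider rates on $H$ as in Lemma~\ref{hub}. For large $q$ they satisfy $\theta_v\geq(t+2\xi)/q$. Let $N_{ij}$ be one plus the sum of the rates in cell $(i,j)$. Summing over the states within column $j$ gives
\begin{equation}
\label{column}
\prod\nolimits_{i}N_{ij}\leq Z .
\end{equation}

\emph{Step 1: many columns depend on row states.}
Let $p_j$ be the probability of the column states in column~$j$, and call the column \emph{deficient} if $p_j<t$. Put $p=\min_jp_j\leq1/\alpha<t$. In a column attaining this minimum, each of the $\beta$ cells is met by row states of total probability at least $t-p$. These sets of row states are disjoint. If at most $\beta$ columns were deficient, we would get
\[
1\geq\sum\nolimits_jp_j+\beta(t-p)\geq\alpha t>1 .
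\]
So at least $\beta+1$ columns are deficient.

\emph{Step 2: their cells have large total rate.}
Let $\varrho_v$ be the probability of the row states containing~$v$, and call $v$ \emph{good} if $\varrho_v\geq\xi/q$. In a cell of a deficient column, $\sum_v(\theta_v-\varrho_v)<t$. Each node that is not good contributes more than $(t+\xi)/q$ to this sum. The cell thus has at least $\varphi q$ good nodes, where $\varphi=\xi/(t+\xi)$.

Let $a_r$ be the probability that the state is a nonempty subset of row~$r$. Then $\sum_ra_r\leq1$, and $\varrho_v\leq\nu_va_r$ for $v$ in row~$r$. By the Cauchy--Schwarz inequality over the cell,
\begin{equation}
\label{cell}
N_{ij}\geq\Big(\sum\nolimits_v\sqrt{\varrho_v}\Big)^2\geq\varphi^2\xi q\qquad(j\text{ deficient}).
\end{equation}

\emph{Step 3: comparison of rows and columns.}
Fix a block~$i$. At least $\varphi q$ of its rows contain a good node, and each such row $r$ satisfies $\prod_j(1+\nu_{rj})\geq\xi Z/q$. By Markov's inequality, one of these rows also satisfies $\nu_{rj}\leq2\alpha N_{ij}/(\varphi q)$ for all~$j$. For this row,~\eqref{cell} gives $1+\nu_{rj}=O(N_{ij}/q)$ in the deficient columns, while $1+\nu_{rj}\leq N_{ij}$ in every column. With Step~1 we obtain
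\[
Zq^\beta=O\Big(\prod\nolimits_jN_{ij}\Big).
\]
Multiplying over the blocks and using~\eqref{column} gives $Z^\beta q^{\beta^2}=O(Z^\alpha)$. Therefore
\[
|\Omega(H)|^{\beta/(\alpha-\beta)}=O(Z_*).
\]

As $\alpha\to\infty$, the ratio $\beta/(\alpha-\beta)$ tends to $1/\eps-1$. Choose first $\alpha$ and then $q$ so large that $Z_*\geq|\Omega(H)|^{1/\eps-1-\delta/2}$. The graph $H^{[L]}$ has $|\Omega(H)|^L+1$ states and $O(L)$ nodes. Lemma~\ref{hub} and~\eqref{compare} now prove the theorem for all large~$L$.
\end{IEEEproof}

\subsection{The largest starvation exponent}

\begin{thm}
\label{exponent}
Let $\kappa_n$ be the maximum of $\kappa(G)$ over graphs with at most $n$ nodes. Then, as $n\to\infty$,
\[
n^{(1/24-o(1))n}\leq\kappa_n\leq(n+1)^{(n+1)/2}.
\]
\end{thm}

The upper bound is proved in the Appendix. For the lower bound, we encode a linear system in a graph so that all fair weights solve the system approximately. As in~\cite{SV19}, the system comes from a theorem of Alon and V\~u~\cite{AV97}: there are invertible $N\times N$ matrices with entries in $\{0,1\}$ whose inverse has an entry of absolute value $R=N^{(1/2+o(1))N}$.

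\begin{IEEEproof}[Proof of the lower bound]
\emph{The linear system.}
Let $B$ be such a matrix, with the large entry in column $i$ of $B^{-1}$. The homogeneous system $Bz=z_0e_i$ in $N+1$ unknowns has a one-dimensional solution space. Delete the unknowns that vanish on it, change the signs of those that are negative when $z_0=1$, and discard trivial equations.

This leaves a set $U$ of at most $N+1$ unknowns and at most $N$ equations $z(I)=z(J)$, with $I,J\subset U$ disjoint and nonempty. The solutions are the multiples of one positive vector~$z$. Normalize it by $z(U)=1$. Two of its entries have ratio~$R$, so $\min_uz_u\leq1/R$.

\emph{The graph.}
Let $U'$ be a disjoint copy of~$U$, and give each copy $u'$ the value $z_{u'}=z_u$. Form a list of pairs $(I_e,J_e)$, $e=1,\dots,r$, with $I_e\subset U$ and $J_e\subset U'$. It contains one pair for each equation, with the right-hand side copied to~$U'$, and the pair $(\{u\},\{u'\})$ for each $u\in U$. Thus $r\leq2N+1$.

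Take the complete partite graph with the $K=r+2$ components $U$, $U'$ and $\{p_e,q_e\}$, $e=1,\dots,r$, where $p_e,q_e$ are new nodes. Delete the edges from $p_e$ to $I_e\cup J_e$, and those from $q_e$ to $(U\setminus I_e)\cup(U'\setminus J_e)$. The resulting graph $H$ has at most $6N+4$ nodes. Its maximal independent sets form a family $D$, consisting of the $K$ components and the $4r$ mixed sets
\[
I_e+p_e,\quad J_e+p_e,\quad (U\setminus I_e)+q_e,\quad (U'\setminus J_e)+q_e .
\]
Put $z_{p_e}=1-z(I_e)$ and $z_{q_e}=z(I_e)$. Then $z$ is positive with total sum~$K$. Moreover $z(x)=1$ for $x\in D$, and $z(x)<1$ for all other states.

For small $\gamma>0$, give mass $\gamma$ to each mixed set, mass $1/K-r\gamma$ to each of $U$ and $U'$, and mass $1/K-2\gamma$ to each set $\{p_e,q_e\}$. This defines a probability measure $\mu$ with support $D$ and mean $\mathbf 1/K$.

\emph{The rates.}
We claim that $\log Z_*\geq R\log(1/\eps)-O(1)$ as $\eps\downarrow0$, with constants depending on~$H$. By compactness, it suffices to prove this bound for $\log Z$ along any sequence of rates as in Lemma~\ref{hub} for which $\eps\to0$ and $\pi$ converges, say to~$\pi^\infty$.

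These rates satisfy $\theta_v\geq(1-2\eps)/K$, so
\begin{equation}
\label{slack}
\sum\nolimits_x\pi(x)\big(1-z(x)\big)=1-\sum\nolimits_vz_v\theta_v\leq2\eps .
\end{equation}
The limiting throughputs are at least $1/K$ and satisfy $\sum_vz_v\theta_v\leq1$. Hence $\pi^\infty$ has mean $\mathbf 1/K$.

The measure $\mu'=\pi+(\mu-\pi^\infty)/2$ has the same total mass and mean as~$\pi$, and eventually $\mu'\geq\mu/2$. The function $\Phi(x)=-\log\pi(x)=\log Z-w(x)$ is nonnegative and affine in~$x$. Consequently
\[
\tfrac12\sum\nolimits_x\mu(x)\Phi(x)\leq\sum\nolimits_x\mu'(x)\Phi(x)=\Ent(\pi)=O(1).
\]
Thus $w(x)=\log Z+O(1)$ for every $x\in D$.

Comparing $I_e+p_e$ with $J_e+p_e$ gives $w(I_e)-w(J_e)=O(1)$ for all~$e$. The restriction of $w$ to $U$ therefore solves the linear system up to bounded errors, and lies within bounded distance of a multiple of~$z$. Since $w(U)=\log Z+O(1)$,
\[
w_u=z_u\log Z+O(1),\qquad u\in U .
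\]
On the other hand, $\pi(U)$ is bounded away from zero, while $\pi(U-u)=O(\eps)$ by~\eqref{slack}. So $w_u\geq\log(1/\eps)-O(1)$. Choosing $u$ with $z_u\leq1/R$ proves the claim.

By Lemma~\ref{hub}, $\kappa(H^{[2]})\geq R$. This graph has at most $12N+9$ nodes, and we take $N=\lfloor(n-9)/12\rfloor$.
\end{IEEEproof}

\section{Conclusion and extensions}
\label{sec6}

For $n\geq C\log(1/\eps)$, we have determined the worst-case starvation and mixing times of fair fixed-rate CSMA up to a constant factor in the exponent. They are $(1/\eps)^{\Theta(n)}$ with two color classes and $e^{\Theta(n/\eps)}$ with three or more. Complete partite graphs have the largest starvation exponent among perfect graphs. Other graphs, including unit disk graphs, can be far worse, and no fair choice of fixed rates avoids this.

Several questions remain. We have not optimized the constant in Theorem~\ref{main}, and the constants $1/24$ and $1/2$ in Theorem~\ref{exponent} do not match. We do not know whether the exponent of a unit disk graph can be exponential in $n$ rather than in~$\sqrt n$. Finally, our lower bounds concern rates that are constant in time. They do not cover queue-based schemes, or schemes that periodically reset the activity state.

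\begin{thebibliography}{99}

\bibitem{ZBL12} A.~Zocca, S.~C. Borst, and J.~S.~H. van Leeuwaarden, ``Mixing properties of CSMA networks on partite graphs,'' arXiv:1209.2859, 2012.

\bibitem{JW10} L.~Jiang and J.~Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~18, 2010.

\bibitem{VLDJ10} P.~M. van de Ven, J.~S.~H. van Leeuwaarden, D.~Denteneer, and A.~J.~E.~M. Janssen, ``Spatial fairness in linear wireless multi-access networks,'' arXiv:1004.1042, 2010.

\bibitem{BBL13} N.~Bouman, S.~C. Borst, and J.~S.~H. van Leeuwaarden, ``Delay performance and mixing times in random-access networks,'' arXiv:1305.3774, 2013.

\bibitem{ZBL14} A.~Zocca, S.~C. Borst, and J.~S.~H. van Leeuwaarden, ``Slow transitions, slow mixing and starvation in dense random-access networks,'' arXiv:1403.3325, 2014.

\bibitem{ZBLN13} A.~Zocca, S.~C. Borst, J.~S.~H. van Leeuwaarden, and F.~R. Nardi, ``Delay performance in random-access grid networks,'' arXiv:1307.1532, 2013.

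\bibitem{NZB15} F.~R. Nardi, A.~Zocca, and S.~C. Borst, ``Hitting times asymptotics for hard-core interactions on grids,'' arXiv:1503.06757, 2015.

\bibitem{HNT17} F.~den Hollander, F.~R. Nardi, and S.~Taati, ``Metastability of hard-core dynamics on bipartite graphs,'' arXiv:1710.10232, 2017.

\bibitem{JSSW09} L.~Jiang, D.~Shah, J.~Shin, and J.~Walrand, ``Distributed random access algorithm: Scheduling and congestion control,'' arXiv:0907.1266, 2009.

\bibitem{JW11} L.~Jiang and J.~Walrand, ``Approaching throughput-optimality in distributed CSMA scheduling algorithms with collisions,'' arXiv:1011.3594, 2010.

\bibitem{SV14} M.~Singh and N.~K. Vishnoi, ``Entropy, optimization and counting,'' in \emph{Proc. STOC}, 2014.

\bibitem{SV19} D.~Straszak and N.~K. Vishnoi, ``Maximum entropy distributions: Bit complexity and stability,'' in \emph{Proc. COLT}, 2019, arXiv:1711.02036.

\bibitem{AV97} N.~Alon and V.~H. V\~u, ``Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs,'' \emph{J. Combin. Theory Ser.~A}, vol.~79, 1997.

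\bibitem{FR21} W.~C. Franks and P.~Reichenbach, ``Barriers for recent methods in geodesic optimization,'' in \emph{Proc. Computational Complexity Conference}, 2021.

\bibitem{BCR98} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{WJ08} M.~J. Wainwright and M.~I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Found. Trends Mach. Learn.}, vol.~1, 2008.

\bibitem{AF02} D.~Aldous and J.~A. Fill, \emph{Reversible Markov Chains and Random Walks on Graphs}, unfinished monograph, 2002.

\bibitem{LPW09} D.~A. Levin, Y.~Peres, and E.~L. Wilmer, \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.

\bibitem{Ch75} V.~Chv\'atal, ``On certain polytopes associated with graphs,'' \emph{J. Combin. Theory Ser.~B}, vol.~18, 1975.

\bibitem{FS90} J.~Fonlupt and A.~Seb\H{o}, ``On the clique rank and the coloration of perfect graphs,'' in \emph{Proc. IPCO}, 1990.

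\bibitem{Ta01} C.~Tardif, ``Fractional chromatic numbers of cones over graphs,'' \emph{J. Graph Theory}, vol.~38, 2001.

\end{thebibliography}

\appendix

\subsection{Proof of the upper bound in Theorem~\ref{exponent}}

We truncate a fair vector of weights, in the spirit of~\cite{SV19}. Start from $(\eps/2)$-fair rates and put $\Phi(x)=-\log\pi(x)$. Let $\delta=\eps/(4n)$ and $\Lambda=\log(2^n/\delta)$. Consider the pairs $(h,w')\in\mathbb R\times\mathbb R^V$ such that, for all $x\in\Omega$,
\[
\begin{cases}
h-w'(x)=\Phi(x)&\text{if }\Phi(x)\leq\Lambda,\\
h-w'(x)\geq\Lambda&\text{otherwise.}
\end{cases}
\]
They form a polyhedron containing $(\log Z,w)$. The constraint vectors $(1,-x)$ span $\mathbb R^{n+1}$, so the polyhedron has a vertex $(h,w')$. This vertex solves a nonsingular system of $n+1$ equations with coefficients in $\{0,\pm1\}$ and right-hand sides in $[0,\Lambda]$. By Cramer's rule and Hadamard's inequality,
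\[
h\leq(n+1)^{(n+1)/2}\Lambda .
\]

The measure $e^{w'(x)-h}$ agrees with $\pi$ on the states with $\Phi(x)\leq\Lambda$. Both measures give mass at most $2^ne^{-\Lambda}=\delta$ to the remaining states. The rates $e^{w'_v}$ therefore have normalizing constant $Z'\leq(1+\delta)e^h$ and throughputs
\[
\theta_v'\geq\frac{\theta_v-\delta}{1+\delta}\geq\theta_v-2\delta\geq(1-\eps)\theta^*,
\]
where we used $\theta^*\geq1/n$. So they are $\eps$-fair. Lemma~\ref{paths} and~\eqref{compare} give
\[
S(G,\eps)\leq4n^2\Big(\frac{4n2^n}{\eps}\Big)^{(n+1)^{(n+1)/2}},
\]
and hence $\kappa(G)\leq(n+1)^{(n+1)/2}$.

\end{document}
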